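# When Is Overcomplete ICA Needed? The Reach of Independence Tests in the Presence of Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear non-Gaussian acyclic models in which two observed variables share at most one latent confounder. The FRITL method learns such models by independence tests and applies overcomplete Independent Component Analysis (ICA) to whatever is left. We determine what must be left, even when every pair of linear combinations of the variables may be tested. First, all these tests reduce to pairwise and Triad conditions on the error terms. Second, for generic loadings, the tests determine the mixing matrix if and only if every confounder has at least three children. This holds for every causal graph, even when all pairs of variables are confounded. Third, for an arbitrary pattern of confounders, we give a necessary and sufficient condition for the tests to determine an error term. It yields an exact criterion, checkable by bipartite matching, for when ICA adds information about the causal effects.

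## 1. Introduction

Observational studies in biology, neuroscience and the social sciences rarely record every common cause of the measured variables. When the relations are linear and the noise is non-Gaussian, much of the causal structure can still be recovered. Two families of methods do this.

The first family estimates the matrix that mixes the independent sources. Hoyer et al. (2008) and Salehkaleybar et al. (2020) use overcomplete ICA, and Schkoda et al. (2024) and Cai and Hara (2026) use higher-order cumulants. What this matrix determines is well understood (Tramontano et al., 2024a; Dai et al., 2026), but estimating it is difficult.

The second family tests whether two linear combinations of the variables are independent. It includes regression methods (Shimizu et al., 2011; Maeda and Shimizu, 2020), the Triad condition (Cai et al., 2019), and its extensions GIN (Xie et al., 2020) and TIN (Dai et al., 2022). The guarantees for these methods typically require pure children of the latent variables, or recover only part of the graph. Wang and Drton (2023) recover the mixed graph provided no parent is confounded with its child. Tramontano et al. (2024b) give an exact criterion for identifying effects when the mixed graph is known and the confounding is arbitrary. Triad conditions are unavailable in their setting, and no effect is identifiable if all pairs are confounded.

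FRITL (Chen et al., 2021) combines the two families, assuming that each pair of variables has at most one confounder. It runs the FCI algorithm, regression tests and Triad tests, and then applies overcomplete ICA if edges remain undetermined. This suggests a question. When is the last stage unavoidable, and when would better tests have done its work?

Two difficulties arise. The tests form an infinite family, and a competing model may have a different causal order and different confounders. We handle the first by showing that the test outcomes are equivalent to a single space of symmetric matrices. This space and its rank-one members are familiar from ICA (De Lathauwer et al., 2007; Wang and Seigal, 2024). We handle the second by studying the changes of basis that preserve the form of this space. If every confounder has two children, the space is defined by a pattern of zeros, and its symmetries were found by Draisma et al. (2013). Larger confounders create both continuous and discrete ambiguities of other kinds.

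Our contributions are the following.

1) We prove that pairwise and Triad conditions on the error terms imply every other independence between linear combinations (Theorem 2).

2) We show that, for generic loadings, tests can fully replace overcomplete ICA exactly when every confounder has at least three children (Theorem 3).

3) We characterize the error terms that tests determine (Theorem 4) and the patterns of confounding for which ICA is needed (Theorem 5). These results do not assume faithfulness, pure children, unconfounded edges or a known graph.

## 2. Graphical Models

### 2.1 DAG Description

The causal graph is a directed acyclic graph (DAG) on observed variables $1,\dots,n$ and latent confounders. A confounder has no parents and at least two children. We identify it with its set of children $L\subseteq\{1,\dots,n\}$. It is *short* if $|L|=2$ and *long* otherwise.

### 2.2 Confounding Pattern Description

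The *pattern* of a model is its family of confounders. Let $N(i)$ be the set of $k$ for which $\{i,k\}$ is a short confounder, and let $N[i]=N(i)\cup\{i\}$. Define

$$\mathrm{Dom}(i)=\{k\in N(i):N[k]\subseteq N[i]\},\qquad \mathcal M(i)=\{M\text{ long}: i\notin M,\ M\not\subseteq N(i)\}.$$

Consider the bipartite graph in which $k\in\mathrm{Dom}(i)$ is adjacent to $M\in\mathcal M(i)$ when $k\in M$.

**Definition 1.**

- Variable $i$ is *loose* if no matching of this graph covers $\mathrm{Dom}(i)$.
- A confounder $M\in\mathcal M(i)$ is *absorbed at $i$* if every maximum matching covers it.
- Two confounders $L,M$ with a common child $j$ are *joined* if $M\setminus\{j\}\subseteq N(x)$ for every $x\in L\setminus\{j\}$.
- For $L$ long and $j\in L$, the pair $(j,L)$ is *exchangeable* if each other confounder of $j$ is joined to $L$ or is absorbed at every $x\in L\setminus\{j\}$.

These notions do not depend on the edges between observed variables. Section 6 illustrates them.

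## 3. Problem Definition

We work with the population distribution of

$$\mathbf X=\mathbf B\mathbf X+\Lambda\mathbf L+\mathbf E. \tag{1}$$

The column $\lambda_L$ of $\Lambda$ has support $L$, and its nonzero entries $\lambda_{iL}$ are the *loadings*. The *error terms* are the components of $\varepsilon=(\mathbf I-\mathbf B)\mathbf X$. The *mixing matrix* is $(\mathbf I-\mathbf B)^{-1}[\,\mathbf I\mid\Lambda\,]$, considered up to the order and scale of its columns. This is the object that overcomplete ICA recovers (Eriksson and Koivunen, 2004).

We keep the numbering of assumptions in Chen et al. (2021) and add A5. Their Markov assumption A1 follows from A3, and we use A2 only in Lemma 2.

**A2. Faithfulness.** Every conditional independence among the observed variables comes from a d-separation.

**A3. Acyclicity and Non-Gaussianity.** The graph is acyclic. The sources, that is, the components of $\mathbf L$ and $\mathbf E$, are independent, nonconstant and non-Gaussian.

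**A4. One Confounder per Pair.** Distinct confounders satisfy $|L\cap M|\le1$.

**A5. Generic Loadings.** The loadings are algebraically independent over $\mathbb Q$.

A5 holds for almost all loadings and places no condition on $\mathbf B$. We never impose it on a competing model.

**Definition 2.** Two random vectors $\mathbf X,\mathbf X'$ are *test-equivalent* if, for all $u,v\in\mathbb R^n$,

$$u^\top\mathbf X\perp\!\!\!\perp v^\top\mathbf X\iff u^\top\mathbf X'\perp\!\!\!\perp v^\top\mathbf X'.$$

**Definition 3 (Problem Definition).** Find which features of model (1) are shared by all test-equivalent models satisfying A3 and A4, and compare them with the features determined by the mixing matrix.

## 4. The Reach of Independence Tests in the Presence of Latent Confounders

We change coordinates by $\mathbf I-\mathbf B$, so that the *columns* of the true mixing matrix are the unit vectors $e_i$ and the vectors $\lambda_L$. A linear combination of the variables becomes a form $v(a)=\sum_k v_ka_k$, and $\varepsilon_i$ becomes the $i$th coordinate form. We say that $v$ *kills* $a$ if $v(a)=0$.

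A *system* is a basis of $\mathbb R^n$ together with loading vectors whose supports in that basis satisfy A4. A competing model with coefficients $\mathbf B'$ gives a second system. Its error terms are the rows of

$$g=(\mathbf I-\mathbf B')(\mathbf I-\mathbf B)^{-1},$$

and its basis is dual to these rows.

### 4.1 Reducing All Tests to Triad Conditions

We start from a classical result (Kagan et al., 1973).

**Theorem 1 (Darmois–Skitovitch).** *Let $S_1,\dots,S_m$ be independent, nonconstant and non-Gaussian. Then $\sum_s\alpha_sS_s$ and $\sum_s\beta_sS_s$ are independent if and only if $\alpha_s\beta_s=0$ for all $s$.*

For a system, define

$$W=\operatorname{span}\{aa^\top:a\text{ is a column}\},\qquad Z=\{a\in\mathbb R^n:aa^\top\in W\}.$$

For $i\in L$ put $p_{iL}=\lambda_L/\lambda_{iL}-e_i$. By A4, the vectors $p_{iL}$ with a fixed $i$ have disjoint supports.

**Lemma 1.** *Every system satisfies the following in its own basis.*

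*(a) The matrices $aa^\top$ of its columns are linearly independent. A symmetric $w$ lies in $W$ if and only if $w_{ij}=0$ whenever $i\ne j$ share no confounder and, for each $L$, the ratio $w_{ij}/(\lambda_{iL}\lambda_{jL})$ is the same for all $i\neq j$ in $L$.*

*(b) A vector $a$ lies in $Z$ if and only if any two indices in its support share a confounder and, for each long $L$, the restriction $a|_L$ has at most one nonzero entry or is proportional to $\lambda_L$.*

*(c) Every $a\in Z$ with $a_i=1$ has the form*

$$a=e_i+\sum_{\text{long }L\ni i}t_L\,p_{iL}+\sum_{k\in N(i)}c_ke_k,\qquad t_L\in\{0,1\},\quad c_k\in\mathbb R. \tag{2}$$

*(d) If $a\in Z$ is supported in $N[i]$, then $a+ce_i\in Z$ for every $c$.*

**Proof.** By A4, each off-diagonal position is nonzero in at most one $\lambda_L\lambda_L^\top$. The matrices $e_ie_i^\top$ make the diagonal arbitrary. This proves (a).

Apply (a) to $aa^\top$. If the pairwise products of three or more numbers $a_i/\lambda_{iL}$ agree, then at most one number is nonzero or all are equal. This proves (b), and (c) follows. In (d), the matrix $ae_i^\top+e_ia^\top$ has nonzero off-diagonal entries only on short confounders, so it lies in $W$. ∎

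**Theorem 2.** *Under A3 and A4, the error terms satisfy*

$$\varepsilon_i\perp\!\!\!\perp\varepsilon_j\quad(i\neq j\text{ share no confounder}),\qquad \varepsilon_k\perp\!\!\!\perp\frac{\varepsilon_i}{\lambda_{iL}}-\frac{\varepsilon_j}{\lambda_{jL}}\quad(i,j,k\in L\text{ distinct}). \tag{3}$$

*Any linear mixture of independent non-Gaussian sources that passes the tests (3) passes every test that $\mathbf X$ passes. Two models satisfying A3 and A4 are test-equivalent if and only if their systems have the same $W$.*

**Proof.** By A4, the two sides of each statement in (3) have no common source. By Theorem 1, forms $u,v$ are independent exactly when $u^\top wv=0$ for all $w\in W$. So $W$ determines all test outcomes.

Conversely, the equations $u^\top wv=0$ for the pairs in (3) are the equations of Lemma 1(a). A mixture that passes (3) therefore has all its columns in $Z$, and so passes every test that $\mathbf X$ passes. Applying this in both directions shows that test-equivalent models have the same $W$. ∎

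The second family in (3) is the Triad condition, applied to error terms. The next lemma shows that the FCI stage adds nothing to the tests. Zhang et al. (2018) give a related link between conditional independence and residuals.

**Lemma 2.** *Test-equivalent models that satisfy A2 and A3 have the same d-separations among observed variables.*

**Proof.** Let $C$ d-separate $i$ and $j$ in the first model. By the moralization criterion (Lauritzen et al., 1990), the ancestors of $\{i,j\}\cup C$ outside $C$ split into $S_1\ni i$ and $S_2\ni j$, in such a way that no ancestor together with its parents meets both sets.

For $k\in\{i,j\}\cup C$, expand the equation of $X_k$ recursively, stopping at variables in $C$. Subtract the terms in $X_C$ from $X_k$ and call the result $r_k$. It involves only $E_k$ and the sources of one of $S_1,S_2$. Thus the $r_k$ form two groups with disjoint sources, with $r_i$ and $r_j$ in different groups.

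By test-equivalence and Theorem 1, the groups also have disjoint sources in the second model. Since $(r_k)_{k\in C}$ is an invertible transform of $X_C$, that model satisfies $X_i\perp\!\!\!\perp X_j\mid X_C$. Now apply A2. ∎

### 4.2 Recovering the Mixing Matrix Using Long Confounders

A *triangle* consists of distinct confounders $K,L,M$ and distinct variables $i,j,k$, with $i,j\in K$, $j,k\in L$ and $k,i\in M$. It is *balanced* if

$$\lambda_{iK}\lambda_{jL}\lambda_{kM}=\lambda_{jK}\lambda_{kL}\lambda_{iM}.$$

Under A5 no triangle is balanced.

**Theorem 3.** *Assume A3 and A4. If all confounders are long and no triangle is balanced, then every test-equivalent mixture of independent non-Gaussian sources has the same column directions as $\mathbf X$. If some confounder is short, infinitely many test-equivalent models have different mixing matrices.*

**Proof.** Let $a\in Z$ have nonzero entries at $i\ne j$. By Lemma 1(b), these lie in a confounder $K$, and $a|_K$ is proportional to $\lambda_K$. A nonzero entry at $k\notin K$ would give a triangle on $i,j,k$, balanced because $(a_i/a_j)(a_j/a_k)(a_k/a_i)=1$. Hence $Z$ consists of the multiples of the true columns. By the proof of Theorem 2, the competing mixture has no other columns.

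It also omits none. Without $\lambda_L$, the forms $\varepsilon_i$ and $\varepsilon_j$ for distinct $i,j\in L$ would be independent. Without $e_i$, the form $\varepsilon_i$ would be independent of any $u$ that has $u_i=1$ and kills all $\lambda_L$ with $i\in L$. Such a $u$ exists by A4. Neither independence holds for $\mathbf X$.

Finally, by Lemma 1(a), $W$ does not depend on the loadings of a short confounder. ∎

The loadings of short confounders are therefore always lost. It remains to see whether the causal effects are lost with them.

### 4.3 Constructing Test-Equivalent Models

From now on we assume A5. Let $\Lambda_i$ be the submatrix of $\Lambda$ with rows $\mathrm{Dom}(i)$ and columns $\mathcal M(i)$. A matrix with algebraically independent nonzero entries has rank equal to the size of a maximum matching in its support (Edmonds, 1967). Therefore:

- $i$ is loose exactly when a nonzero form supported in $\mathrm{Dom}(i)$ kills $\lambda_M$ for all $M\in\mathcal M(i)$.
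- $M$ is absorbed at $i$ exactly when its column of $\Lambda_i$ is outside the span of the others. Equivalently, some form supported in $\mathrm{Dom}(i)$ is nonzero on $\lambda_M$ and kills the other loading vectors from $\mathcal M(i)$.

**Lemma 3.** *Each of the following replacements gives the error terms of a system with the same pattern and the same $W$.*

*(a) If $i$ is loose and $u$ is a form as above, replace $\varepsilon_i$ by $\varepsilon_i+u$.*

*(b) If $(j,L)$ is exchangeable, replace $\varepsilon_x$ by $\varepsilon_x-c_x\varepsilon_j+u^x$ for each $x\in L\setminus\{j\}$, where $c_x=\lambda_{xL}/\lambda_{jL}$. Here $u^x$ is supported in $\mathrm{Dom}(x)$. It satisfies $u^x(p_{jM})=c_x$ for each confounder $M\ne L$ of $j$ that is not joined to $L$, and it kills $\lambda_M$ for the remaining $M\in\mathcal M(x)$.*

**Proof.** By the dimension count in Lemma 1(a), it suffices to find new columns that lie in $Z$ and have the old supports in the new basis.

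(a) Replace every column $a$ by $a-u(a)e_i$. The new coordinates of the new columns are the old coordinates of the old ones. If $u(a)\neq0$, then $a$ is supported in $N[i]$. For unit vectors and short confounders this follows from the definition of $\mathrm{Dom}(i)$, and for long confounders from the choice of $u$. Lemma 1(d) applies.

(b) The forms $u^x$ exist because the confounders that are not joined to $L$ are absorbed at $x$. For distinct $x,y\in L$ we have $y\notin N[x]$, and hence

$$\mathrm{Dom}(x)\cap N[y]=\emptyset. \tag{4}$$

Put $\phi(a)=a-\sum_xu^x(a)e_x$. The basis dual to the new forms is $e'_j=e_j+p_{jL}$ and $e'_k=\phi(e_k)$ for $k\ne j$. Note that $e'_j\in Z$.

Replace each column $a$ with $a_j=0$ by $\phi(a)$. If $u^x(a)\ne0$, the support of $a$ meets $\mathrm{Dom}(x)$ and, as in (a), lies in $N[x]$. By (4), this happens for at most one $x$. So $\phi(a)\in Z$ by Lemma 1(d).

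For $L$, take the column $e'_j-p_{jL}=e_j$. For any other confounder $M$ of $j$, take $e'_j+\phi(p_{jM})$. If $M$ is not joined to $L$, this is $e_j+p_{jM}\in Z$. If $M$ is joined to $L$, it meets no $\mathrm{Dom}(x)$ by (4). The column is then $e_j+p_{jL}+p_{jM}$, which lies in $Z$ by Lemma 1(b). ∎

### 4.4 Excluding Other Ambiguities

Consider any second system with the same $W$, with error terms $v^1,\dots,v^n$ and dual basis $e'_1,\dots,e'_n$. Using a nonzero term of the determinant, number and scale the forms so that $v^i_i=1$. Comparing two bases along such a term is a standard device in sparsity arguments (e.g., Lachapelle et al., 2022).

#### 4.4.1 The form of a single error term

**Lemma 4.** *For each $i$ we can write*

$$v^i=\varepsilon_i+u^i+\sum_{j\in J(i)}v^i_j\varepsilon_j$$

*with the following properties.*

*(a) The form $u^i$ is supported in $\mathrm{Dom}(i)$.*

*(b) Each $j\in J(i)$ shares a long confounder $L$ with $i$ and is the only member of $J(i)$ in $L$. The form $v^i$ kills $\lambda_L$, so $v^i_j=-\lambda_{iL}/\lambda_{jL}$.*

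*(c) If $v^i_k\ne0$, then $N(k)\subseteq N[i]$.*

**Proof.** For a form $v$, let $T(v)$ be the span of the vectors in $Z$ that $v$ does not kill. Let $D(v)$ be the sum of the lines $\Pi\cap\ker v$, over all two-dimensional subspaces $\Pi\subseteq Z$ on which $v$ is not identically zero. Both depend only on $Z$ and $v$.

In (2), each $t_L$ is constant along any affine line in $Z\cap\{a_i=1\}$. Also, $\operatorname{span}(e_i,e_k)\subseteq Z$ for $k\in N(i)$. Therefore

$$T(\varepsilon_i)=\operatorname{span}\{e_i,\ p_{iL}:L\ni i\},\qquad D(\varepsilon_i)=\operatorname{span}\{e_k:k\in N(i)\}.$$

The space $T(v^i)$ contains $e_i$. For each $L\ni i$, it also contains a nonzero vector $q_L$ supported in $L\setminus\{i\}$. Take $q_L=e_j$ if $v^i_j\ne0$ for some $j\in L\setminus\{i\}$, and $q_L=p_{iL}$ otherwise. The space $D(v^i)$ contains $e_k-v^i_ke_i$ for every $k\in N(i)$. Hence

$$\dim T(v^i)\ge\dim T(\varepsilon_i),\qquad \dim D(v^i)\ge\dim D(\varepsilon_i).$$

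Sum over $i$. Interchanging the two systems gives the reverse inequalities between the sums, so equality holds for every $i$. Thus

$$T(v^i)=\operatorname{span}\{e_i,\ q_L:L\ni i\},\qquad D(v^i)=\operatorname{span}\{e_k-v^i_ke_i:k\in N(i)\}. \tag{5}$$

If $j\ne i$ and $v^i_j\ne0$, then $e_j\in T(v^i)$, so $e_j=q_L$ for some $L\ni i$. If this $L$ is long, then $\lambda_L\notin T(v^i)$, so $v^i$ kills $\lambda_L$. Let $J(i)$ be the set of those $j$ for which $L$ is long. This gives (b).

If $v^i_k\ne0$ and $l\in N(k)$, then $v^i_le_k-v^i_ke_l\in D(v^i)$. By (5), $l\in N[i]$. This gives (c), and (a) follows. ∎

**Lemma 5.** *Let $M\in\mathcal M(i)$.*

*(a) If $v^i$ does not kill $\lambda_M$, then $M\cap J(i)$ consists of one index $j$. Moreover, $M\setminus\{j\}\subseteq N(i)$ and $u^i(\lambda_M)=0$.*

*(b) If $v^i$ kills $\lambda_M$ and $M$ meets $J(i)$, then $u^i(\lambda_M)\ne0$ and $M$ is absorbed at $i$.*

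**Proof.** Write $v=v^i$.

(a) We have $\lambda_M\in T(v)$, and $M$ meets each confounder of $i$ at most once. So (5) gives $M\subseteq N(i)\cup J(i)$. Since $M\not\subseteq N(i)$, it meets $J(i)$. Modulo $D(v)$,

$$\frac{\lambda_M}{v(\lambda_M)}\equiv\frac{u^i(\lambda_M)}{v(\lambda_M)}\,e_i+\sum_{j\in M\cap J(i)}\frac{v_j\lambda_{jM}}{v(\lambda_M)}\cdot\frac{e_j}{v_j}. \tag{6}$$

By (2) for the second system, the points of $Z$ with $v=1$ are, modulo $D(v)$, vertices of a cube $\{0,1\}^d$ in suitable affine coordinates. So (6) expresses one vertex as an affine combination of affinely independent vertices, and its coefficients are rational.

Two indices $j,j'$ in the sum would make $v_j\lambda_{jM}/(v_{j'}\lambda_{j'M})$ rational. By Lemma 4(b), this contradicts A5. So there is one index $j$. No three distinct vertices of a cube are collinear, and the coefficient of $e_j/v_j$ is nonzero. Hence the coefficient of $e_i$ is zero.

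(b) Let $\mathcal K$ consist of the members of $\mathcal M(i)$ that meet $J(i)$ and whose loading vectors $v$ kills. By (a), for $K\in\mathcal M(i)$,

$$u^i(\lambda_K)=\begin{cases}-\sum_{j\in K\cap J(i)}v_j\lambda_{jK},&K\in\mathcal K,\\ 0,&K\notin\mathcal K.\end{cases}$$

Let $F$ be the field generated by the entries of $\Lambda_i$. Each value in the first line is a nonzero linear expression in its own loadings $\lambda_{jK}$. These loadings occur neither in $\Lambda_i$ nor in the $v_j$. By A5, the values are linearly independent over $F$.

Any linear relation over $F$ among the columns of $\Lambda_i$ also holds among the numbers $u^i(\lambda_K)$. It therefore involves no member of $\mathcal K$. So the column of $M$ is outside the span of the others. ∎

#### 4.4.2 Agreement among the children of a long confounder

**Lemma 6.** *Let $j\in J(i)$, and let $L$ be the confounder of $i$ and $j$. Then $j\in J(x)$ for all $x\in L\setminus\{j\}$, and $L$ is contained in a long confounder of the second system.*

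**Proof.** Draw an arc $k\to x$ whenever $k\ne x$ and $v^x_k\ne0$. Let $R$ be the set of indices reachable from $j$, including $j$.

*1. Restriction to $R$.* The forms $v^x$ with $x\notin R$ are supported outside $R$, so they span all such forms. Hence $\{e_k\}_{k\in R}$ and $\{e'_k\}_{k\in R}$ span the same subspace. By Lemma 1(a), the matrices of $W$ with range in this subspace are spanned, in either system, by the $aa^\top$ whose columns $a$ lie in it.

We may therefore delete from both systems the indices outside $R$ and all confounders that contain any of them. The restricted systems have the same $W$, so Lemmas 4 and 5 apply to them. Since $v^i_j\ne0$, the indices $i$ and $j$ still share a confounder. Thus

$$L\subseteq R. \tag{7}$$

We work in the restricted systems for the rest of the proof.

*2. The index $j$ lies on no directed cycle.* Suppose that its strongly connected component $C$ has more than one element. For $x\in C$, the form $v^x$ is supported in $C$.

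By Lemma 4, an arc $k\to x$ satisfies $N[k]\subseteq N[x]$ if $k\in\mathrm{Dom}(x)$, and $N(k)\subseteq N(x)$ if $k\in J(x)$. So $|N(\cdot)|$ never decreases along an arc, and the inclusions are equalities within $C$.

Call $k$ *twinned* if $N[k]=N[l]$ for some $l\ne k$. The index $j$ is not twinned, since $l\in N(j)\subseteq N(i)$ would give $i\in N[l]=N[j]$.

Let $k\to x$ be an arc in $C$ with $k$ not twinned. Then $k\in J(x)$ and $N(k)=N(x)$. The index $x$ is not twinned either, since $l\in N(x)=N(k)$ would give $k\in N[l]=N[x]$. By induction from $j$, every arc in $C$ is of this kind. In particular, $u^x=0$ for $x\in C$.

For such an arc, $k$ has no long confounder $M$ besides the one it shares with $x$. Indeed, Lemma 5(b) prevents $v^x$ from killing $\lambda_M$. Lemma 5(a) would then give $M\setminus\{k\}\subseteq N(x)=N(k)$, contrary to A4.

So all members of $C$ have the same single long confounder, namely $L$, and every $v^x$ with $x\in C$ kills $\lambda_L$. These forms span the forms supported in $C$, which include $\varepsilon_j$. This is a contradiction.

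It follows that $v^j=\varepsilon_j$. Write $D=D(\varepsilon_j)$ and $p_M=p_{jM}$. By (2), there is a set $\alpha$ of long confounders of $j$ with

$$e'_j\equiv e_j+\sum_{M\in\alpha}p_M\pmod D. \tag{8}$$

*3. Evaluating the other forms on $e'_j$.* Let $x\ne j$ share a long confounder $L_x$ with $j$. The form $v^x$ kills $e'_j$ by duality, and it kills $D$ by Lemma 4(c). Every other long confounder of $j$ belongs to $\mathcal M(x)$.

If $j'\in J(x)\cap L_x$, then (7) applied to $j'$ shows that $j$ is reachable from $j'$. By step 2, $j'=j$. This leaves two cases.

- Suppose $j\notin J(x)$. Then $v^x(p_{L_x})\ne0$. By Lemma 5(a), $v^x(p_M)=0$ for every other long $M\ni j$. So (8) gives $L_x\notin\alpha$.
- Suppose $j\in J(x)$. For each long $M\ni j$, the value $v^x(p_M)$ is $-v^x_j$ if $v^x$ kills $\lambda_M$, and is $0$ otherwise, by Lemma 5(a). By (8), exactly one member $M_x$ of $\alpha$ has its loading vector killed by $v^x$.

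In particular, by Lemma 4(b),

$$M\in\alpha,\ m\in M\setminus\{j\}\quad\Longrightarrow\quad j\in J(m)\text{ and }M_m=M. \tag{9}$$

*4. Comparing the two systems.* Apply (2) to $e_j$ in the second system. For some set $\beta$ of long confounders of $j$ in that system,

$$e_j\equiv e'_j+\sum_{P\in\beta}p'_P\pmod D.$$

Each $e'_j+p'_P$ lies in $Z$. By (2) and (8), $p'_P$ is therefore congruent to a combination of the $p_M$, with coefficients in $\{0,-1\}$ on $\alpha$ and in $\{0,1\}$ elsewhere. The sum over $\beta$ is $-\sum_{M\in\alpha}p_M$. So there is a partition $(\alpha_P)_{P\in\beta}$ of $\alpha$ with

$$p'_P\equiv-\sum_{M\in\alpha_P}p_M\pmod D.$$

Consequently, if $j\in J(x)$ and $M_x\in\alpha_P$, then $v^x(p'_P)\neq0$, which means $x\in P$.

Suppose $M_i\ne L$. Since $v^i$ kills $\lambda_{M_i}$, we have $v^i_m\ne0$ for some $m\in M_i\setminus\{j\}$. By A4, $m\ne i$. By (9), $M_m=M_i$, so $i,m,j$ lie in the same $P$. In the second basis, the vector $e_m\in Z$ has nonzero coordinates at $i$ and $m$ and a zero coordinate at $j$. This contradicts Lemma 1(b).

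Hence $L=M_i\in\alpha$. Both claims now follow from (9). ∎

**Lemma 7.** *In the setting of Lemma 6, the pair $(j,L)$ is exchangeable.*

**Proof.** We return to the full systems. Let $M\ne L$ be a confounder of $j$, and let $x$ range over $L\setminus\{j\}$. By Lemma 6, $j\in J(x)$ for all $x$.

If $M$ is short, it is joined to $L$ by Lemma 4(c). If $M$ is long and every $v^x$ kills $\lambda_M$, it is absorbed at every $x$ by Lemma 5(b).

Otherwise $v^x(\lambda_M)\ne0$ for some $x$, and $M\setminus\{j\}\subseteq N(x)$ by Lemma 5(a). No $k\in M\setminus\{j\}$ is in the support of $v^j$, since this would give $x\in N(k)\subseteq N[j]$. Hence $v^j(\lambda_M)\ne0$ as well.

Apply Lemma 1(b) to $\lambda_M$ in the second system, on the confounder that contains $L$. It shows that no $v^x$ kills $\lambda_M$. By Lemma 5(a), $M$ is joined to $L$. ∎

### 4.5 Deciding When Overcomplete ICA Is Needed

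The lemmas combine into the following identifiability result.

**Theorem 4.** *Assume A3–A5, and let competing models satisfy A3 and A4. Call $i$ rigid if it is not loose and there is no exchangeable pair $(j,L)$ with $i\in L\setminus\{j\}$.*

*(a) If $i$ is rigid, then for every $\mathbf B$, a multiple of $\varepsilon_i$ is an error term of every test-equivalent model. If $i$ is not rigid, this fails for some $\mathbf B$.*

*(b) If all variables are rigid, every test-equivalent model has the same $\mathbf B$ and the same causal graph, including the confounders.*

*(c) Suppose that all models must have the causal order $1,\dots,n$. Replace each $\mathrm{Dom}(x)$ by $\mathrm{Dom}(x)\cap\{1,\dots,x-1\}$, and require $j=\min L$ in exchangeable pairs. Then, for every $\mathbf B$ with this order, the tests determine its $i$th row if and only if $i$ is rigid.*

**Proof.** By Theorem 2, we may compare systems with the same $W$.

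(a) If $i$ is rigid, Lemma 7 gives $J(i)=\emptyset$. By Lemma 5(a), $u^i$ kills $\lambda_M$ for all $M\in\mathcal M(i)$. Since $i$ is not loose, $u^i=0$ and $v^i=\varepsilon_i$.

If $i$ is not rigid, Lemma 3 gives a matrix $g$ of error terms, none of them proportional to $\varepsilon_i$. It is unit lower triangular when the modified indices are placed last. For any $\mathbf B$ with that order, $\mathbf I-\mathbf B'=g(\mathbf I-\mathbf B)$ defines an acyclic test-equivalent model.

(b) By (a), $\mathbf I-\mathbf B'$ is obtained by permuting and scaling the rows of $\mathbf I-\mathbf B$. By acyclicity, only the identity permutation leaves a nonzero diagonal. So $\mathbf B'=\mathbf B$. The off-diagonal parts of the matrices $\lambda_L\lambda_L^\top$ have disjoint supports, so $W$ determines the sets $L$.

(c) Here $g$ must be unit lower triangular. Thus $u^x$ is supported on earlier indices, and Lemma 6 forces $j=\min L$. The proofs of Lemmas 3 and 5(b) apply unchanged to the corresponding rows of $\Lambda_x$. The constructions of Lemma 3 then respect the order, and the argument of (a) gives both directions. ∎

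We say that a pattern *needs ICA* if, for some $\mathbf B$, the mixing matrix rules out a matrix $\mathbf B'$ that the tests allow. In both comparisons, the competing models satisfy A3 and A4.

**Theorem 5.** *Under A3–A5, a pattern needs ICA if and only if it has a loose variable, or an exchangeable pair $(j,L)$ in which $j$ has at least two confounders. This can be decided in polynomial time.*

**Proof.** The mixing matrix allows only finitely many $\mathbf B'$, because it must contain the columns of $(\mathbf I-\mathbf B')^{-1}$. If a variable is loose, Lemma 3(a) shows that the tests allow infinitely many.

Next let $(j,L)$ be exchangeable, and let $M\ne L$ contain $j$. In Lemma 3(b), choose the $u^x$ over the field generated by the loadings of long confounders.

If some $u^x_k\ne0$, then $e'_k=e_k-u^x_ke_x$. The only true column with this support is that of the short confounder $\{k,x\}$, and by A5 the two are not proportional.

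If all $u^x$ vanish, the true columns $e_j$ and $\lambda_M$ both have nonzero new coordinates throughout $L$. They would be two confounders violating A4. In either case the mixing matrix rules out $\mathbf B'$.

Conversely, suppose that neither configuration occurs, and take a test-equivalent model. By Lemma 7, each $j\in J(i)$ has only one confounder. So no member of $\mathcal M(i)$ meets $J(i)$. Since $i$ is not loose, Lemma 5(a) gives $u^i=0$.

By Lemmas 4(b) and 6, the second basis is obtained by replacing $e_j$ with $\lambda_L/\lambda_{jL}$ for some pairs $(j,L)$. There is at most one pair for each $L$, and $L$ is the only confounder of $j$. Interchanging the roles of $E_j$ and $L$ in these pairs preserves A4 and the distribution of $\mathbf X$. So the mixing matrix also allows $\mathbf B'$.

Finally, Definition 1 requires only polynomially many bipartite matching computations. ∎

## 5. Discussion

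Theorem 2 gives a finite summary of the infinite family of tests. If all sources have finite nonzero fourth cumulants, Lemma 1(a) shows that $W$ is the range of the fourth cumulant, viewed as an operator on symmetric matrices. The tests reveal exactly this range.

The reduction to Triad conditions depends on A4. If two confounders act on the same four variables with generic loadings, then $\varepsilon_1$ is independent of a combination of the other three error terms. Yet no pairwise or Triad condition holds among them.

FRITL also uses the covariance matrix to choose its tests. This matrix lies in $W$, so it adds only the requirement that the source variances be positive. That requirement cannot remove the ambiguity at a loose variable. For small $u$ in Lemma 3(a), the true covariance still has positive coefficients in the new basis of $W$. A continuum of models then shares both the covariance and all test outcomes.

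Our results concern identifiability. They give no finite-sample procedure for finding the informative tests, and they impose no preference for sparse graphs. Theorems 4 and 5 do not cover nongeneric loadings. Some condition on the loadings is needed even in Theorem 3. If the confounders are the seven lines of the Fano plane with unit loadings, the all-ones vector lies in $Z$. No test detects an extra confounder in that direction.

## 6. Examples

**Every pair confounded.** Let the confounders form a Steiner triple system on $n\ge7$ variables, so that each pair lies in exactly one triple. There are $n(n-1)/6$ confounders and no pure children, and every edge is confounded. Each variable has at least three confounders and none is short, so all variables are rigid. For generic loadings and any $\mathbf B$, the tests determine the mixing matrix, the graph and all causal effects.

**Only short confounders.** Here $i$ is loose exactly when $N[k]\subseteq N[i]$ for some $k\ne i$. This is the preorder of Draisma et al. (2013).

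**No triangles.** If the pattern has no triangle, $(j,L)$ is exchangeable only when $L$ is the sole confounder of $j$. Also, each $k\in\mathrm{Dom}(i)$ has $N(k)=\{i\}$, and no long confounder contains two members of $N(i)$. So ICA is needed exactly when some variable has a single confounder and that confounder is short.

**A continuous ambiguity.** Take the confounders $\{1,2,3\}$, $\{1,4\}$ and $\{2,4\}$, and let $X_4=b_1X_1+b_2X_2+\varepsilon_4$ contain the only observed edges. Variable $4$ is loose, since $\mathrm{Dom}(4)=\{1,2\}$ and $|\mathcal M(4)|=1$. Scale the variables so that the long confounder has unit loadings. Then the effects $(b_1-c,\,b_2+c)$ give the same test outcomes for every $c$.

**A discrete ambiguity.** Take the confounders $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4\}$ and $\{3,5\}$. No variable is loose, and each has two confounders. However, $\{1,4,5\}$ is absorbed at both $2$ and $3$. With unit loadings on the long confounders, we may replace $\varepsilon_2$ and $\varepsilon_3$ by

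$$\varepsilon_2-\varepsilon_1+\varepsilon_4,\qquad \varepsilon_3-\varepsilon_1+\varepsilon_5.$$

No independence test between linear combinations detects this change. For generic loadings of the short confounders, ICA does.

## 7. Conclusions

We have determined what independence tests between linear combinations reveal when each pair of variables has at most one confounder. Pairwise and Triad conditions on the error terms carry all of this information. For generic loadings, they determine the mixing matrix when every confounder has at least three children. In the remaining cases, a matching criterion decides whether overcomplete ICA adds information about the causal effects. A natural next question is whether a similar criterion exists when pairs may share a bounded number of confounders.

## References

M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

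R. Cai, F. Xie, C. Glymour, Z. Hao, and K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.

W. Chen, K. Zhang, R. Cai, B. Huang, J. Ramsey, Z. Hao, and C. Glymour. FRITL: A hybrid method for causal discovery in the presence of latent confounders. arXiv:2103.14238, 2021.

H. Dai, P. Spirtes, and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Transactions on Signal Processing*, 55, 2007.

J. Draisma, S. Kuhnt, and P. Zwiernik. Groups acting on Gaussian graphical models. *Annals of Statistics*, 41, 2013.

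J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.

P. Hoyer, S. Shimizu, A. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.

A. Kagan, Yu. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.

S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

T. N. Maeda and S. Shimizu. RCD: Repetitive causal discovery of linear non-Gaussian acyclic models with latent confounders. *AISTATS*, 2020.

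S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21, 2020.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

S. Shimizu et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 12, 2011.

D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in LiNGAM models with latent confounders. *ICML*, 2024a.

D. Tramontano, M. Drton, and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024b.

K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.

Y. S. Wang and M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. *JMLR*, 24, 2023.

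F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

H. Zhang, S. Zhou, and J. Guan. Measuring conditional independence by independent residuals: Theoretical results and application in causal discovery. *AAAI*, 2018.
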